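# A Short Convergence Proof, under Corrected Hypotheses, for a Filter Method in Nonlinear Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu and Zhu stated that their line search filter method for nonlinear semidefinite programming either stops at a KKT point or has a KKT accumulation point. As printed, the statement is false. We give a short, self-contained proof under their assumptions together with four conditions that their argument uses tacitly. The constraint qualification holds at feasible limit points, the search directions are bounded near feasible non-KKT limit points, infinitely many recovery phases entail infinitely many filter updates, and the initial point is infeasible. The last condition serves only to make each iteration finite. Examples show that none of the four can be omitted. The proof rests on one estimate, which compares a rejected trial point with an acceptable point on the same ray.

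**Keywords** Nonlinear semidefinite programming, filter method, line search, global convergence

**MR(2020) Subject Classification** 90C22, 90C55, 65K05

## 1 Introduction

### 1.1 Motivation

We study the nonlinear semidefinite program

$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad \mathbf A(x)\preceq0. \tag{1.1}$$

Here $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^l$ ($l\ge0$) and $\mathbf A:\mathbb R^n\to S^m$ are continuously differentiable, and $S^m$ is the space of real symmetric $m\times m$ matrices. At an iterate $x_k$, a sequential method chooses $M_k\succ0$ and computes the solution $d_k$ of the quadratic semidefinite subproblem (QSD)

$$\begin{aligned}\min\quad&q_k(d)=Df(x_k)^Td+\tfrac12d^TM_kd\\ \text{s.t.}\quad&g(x_k)+Dg(x_k)d=0,\quad \mathbf A(x_k)+D\mathbf A(x_k)d\preceq0.\end{aligned}\tag{1.2}$$

Correa and Ramírez [2] globalized this iteration with a penalty function. The filter of Fletcher and Leyffer [3] needs no penalty parameter. For nonlinear programming it was analyzed with trust regions in [1, 4], with line searches in [12], and for abstract steps in [6, 10]. Trust region filter methods for semidefinite constraints appear in [5, 8]. Zhu and Zhu [14] combined (1.2) with a filter and backtracking. Their main result [14, Theorem 4.9] asserts that the method stops at a KKT point or has a KKT accumulation point.

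That assertion cannot be proved under its literal hypotheses, as Section 5 shows. The argument in [14] relies on four facts which those hypotheses do not supply.

1. The directions $d_k$ are bounded near a feasible non-KKT limit point. This is claimed in [14, (4.8)].
2. If the filter is updated only finitely often, then the recovery algorithm is called only finitely often. The second case of the proof of [14, Theorem 4.9] takes this for granted.
3. $Dg$ has full row rank at feasible limit points. This is part of the Mangasarian–Fromovitz condition named in [14, Section 6], but it is formally assumed only at filter points.
4. The initial point is infeasible. This is the case $k=0$ of [14, Lemma 4.1].

With these facts as hypotheses, we prove the full conclusion for the unchanged algorithm (Theorem 4.7). The first two hold automatically under two customary safeguards (Corollary 4.8).

The usual analysis [4, 5, 12, 14], which the recent papers [7, 13] also follow, first proves convergence to feasibility. It then constructs a range of successful step sizes or radii, and treats finitely and infinitely many updates separately. We replace these stages by a single lower bound on rejected steps (Lemma 4.5). The matrix constraint is handled by convexity and continuity (Lemma 4.4), without the spectral decompositions and Schur complements of [14, Lemma 4.7].

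Several ingredients are known. Lemma 4.2 is the standard filter lemma [1, 4], and Lemma 4.3 follows the usual argument for a recovery phase, as in [14]. Lemma 4.4 is an elementary instance of stability under Robinson's condition [11]. Examining the last rejected step is the classical device for Armijo searches. Bounding the decrease of $f$ in terms of the filter's violation levels is an idea of [6, 10]. What we have not seen elsewhere is the two-point comparison of Lemma 4.5 and its use for all three kinds of iteration.

### 1.2 Notations

$Df$ is the gradient of $f$, and $Dg$ is the $l\times n$ Jacobian of $g$. We put $D\mathbf A(x)d=\sum_i d_i\,\partial\mathbf A(x)/\partial x_i$, and $D\mathbf A(x)^*$ is the adjoint with respect to $\langle Y,Z\rangle=\operatorname{tr}(YZ)$. Norms are Euclidean or Frobenius, $\lambda_1$ is the largest eigenvalue, and $a_+=\max\{a,0\}$.

A feasible point $x$ is a *KKT point* if there are $\lambda\in\mathbb R^l$ and $Z\succeq0$ with

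$$Df(x)+Dg(x)^T\lambda+D\mathbf A(x)^*Z=0,\qquad\langle Z,\mathbf A(x)\rangle=0.$$

## 2 Filter

The constraint violation and its linearization are

$$h(x)=\|g(x)\|+\lambda_1(\mathbf A(x))_+,\qquad \ell(x;d)=\|g(x)+Dg(x)d\|+\lambda_1(\mathbf A(x)+D\mathbf A(x)d)_+.$$

We write $h_k=h(x_k)$. The function $\ell(x_k;\cdot)$ is convex and nonnegative, and it vanishes on the feasible set of (1.2).

**Definition 2.1** A *filter* is a finite set $F\subset\mathbb R^n$. A point $y$ is *acceptable* to $F$ if every $w\in F$ satisfies

$$h(y)<\beta h(w)\quad\text{or}\quad f(y)+\gamma h(y)<f(w),\tag{2.1}$$

where $0<\gamma<\beta<1$ are fixed.

Let $F_k$ be the filter at iteration $k$, and let $\tau^k=\min_{w\in F_k}h(w)$. In [14] an entry is deleted when a new entry has no larger values of $f$ and $h$. This affects neither acceptability nor $\tau^k$, so we keep all entries, and $F_k\subseteq F_{k+1}$. We also put

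$$\sigma_k=\min\big(\{1\}\cup\{h(w):w\in F_k,\ h(w)>0\}\big)>0.$$

## 3 QSD Filter Algorithm

For $d_k\ne0$, the smallest step size allowed in [14] is

$$t_k^{\min}=\frac12\min\left\{1-\beta,\ \frac{h_k}{(l+1)d_k^TM_kd_k},\ \frac{\gamma h_k}{-Df(x_k)^Td_k},\ \frac{\delta h_k^2}{-Df(x_k)^Td_k}\right\},\tag{3.1}$$

where the last two terms are present only if $Df(x_k)^Td_k<0$.

**Algorithm 3.1**

**(S.0)** Take $x_0$, $M_0\succ0$, $\delta,\eta\in(0,1)$ and $\eta_1\in(0,\beta)$. Put $F_0=\{x_0\}$ and $k=0$.

**(S.1)** If (1.2) is infeasible, go to (S.4). Otherwise compute $d_k$, and stop if $d_k=0$.

**(S.2)** Try $t=1,\frac12,\frac14,\dots$ as long as $t\ge t_k^{\min}$. Accept $t$ if $x_k+td_k$ is acceptable to $F_k$ and

$$-q_k(td_k)\le\delta h_k^2\quad\text{or}\quad f(x_k)-f(x_k+td_k)\ge-\eta\,q_k(td_k).\tag{3.2}$$

If $t$ falls below $t_k^{\min}$ before a step is accepted, go to (S.4).

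**(S.3)** Let $t_k$ be the first accepted step. Put $x_{k+1}=x_k+t_kd_k$ and $\Delta q^k=-q_k(t_kd_k)$. If $\Delta q^k\le\delta h_k^2$, the iteration is of *h-type* and $x_k$ *enters* the filter: $F_{k+1}=F_k\cup\{x_k\}$. Otherwise it is of *f-type* and $F_{k+1}=F_k$. Go to (S.5).

**(S.4)** (*Recovery iteration.*) Either *discard* $x_k$ and put $F_{k+1}=F_k$, or let $x_k$ enter the filter. Compute $x_{k+1}$ by Algorithm 3.2.

**(S.5)** Choose $M_{k+1}\succ0$, increase $k$ by one, and go to (S.1).

**Algorithm 3.2** (Recovery)

**(R.0)** Put $z=x_k$ and $t=1$.

**(R.1)** Let $u$ minimize $\ell(z;tu)$ subject to $1\le\|u\|\le2$.

**(R.2)** While $h(z)-h(z+tu)\le\eta\,(h(z)-\ell(z;tu))$, halve $t$.

**(R.3)** Replace $z$ by $z+tu$, and then $t$ by $2t$. If $h(z)\le\min\{\eta_1\tau^{k+1},t\|u\|\}$, return $x_{k+1}=z$. Otherwise go to (R.1).

The method of [14] is the case in which (S.4) always discards $x_k$ and the matrix is kept across a recovery. There a discarded point is overwritten, so the sequence of [14] consists of our non-discarded iterates. Letting $x_k$ enter the filter is the convention of [4, 12]. Our proof covers both choices.

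## 4 Convergence Analysis

The first group of assumptions is that of [14], except that the rank condition (A.3) is imposed at feasible points instead of filter points. One may take $X$ to be the closure of the set of iterates.

**Assumption 4.1**

(A.1) $f,g,\mathbf A$ are of class $C^2$ near a compact set $X$.

(A.2) Every $x_k$ lies in $X$.

(A.3) $Dg(x)$ has full row rank at every feasible $x\in X$.

(A.4) For some $\eta_2>0$, every step tested in (R.2) satisfies $h(z)-\ell(z;tu)\ge\eta_2\min\{h(z),t\|u\|\}$.

(A.5) At every feasible $x\in X$, the relations $Dg(x)^T\lambda+D\mathbf A(x)^*Z=0$, $\langle Z,\mathbf A(x)\rangle=0$ and $Z\succeq0$ imply $Z=0$.

(A.6) $\|M_k\|\le M$ for some constant $M$.

The second group consists of facts 1 and 2 of the introduction.

**Assumption 4.2**

(B.1) The directions $d_k$ are bounded along every subsequence of iterates that converges to a feasible non-KKT point.

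(B.2) If there are infinitely many recovery iterations, then $x_k$ enters the filter for infinitely many $k$.

Assumption 4.1 is in force in all the lemmas. They do not use Assumption 4.2.

**Lemma 4.1** (a) *Every h-type or recovery iteration has $h_k>0$.*

(b) *If $h_{k+1}>0$, then $x_{k+1}$ is acceptable to $F_k$. It is also acceptable to $F_{k+1}$, unless iteration $k$ is of h-type.*

*Proof* (a) Let $h_k=0$. Then $0$ is feasible for the strictly convex problem (1.2), so either the algorithm stops or $q_k(d_k)<0$. In the latter case $t_k^{\min}=0$ and $-q_k(td_k)>0=\delta h_k^2$ for $t\in(0,1]$. Hence the iteration can only be of f-type.

(b) After a line search this follows from (S.2) and (S.3). After a recovery, $0<h_{k+1}\le\eta_1\tau^{k+1}<\beta\tau^{k+1}$. □

**Lemma 4.2** *For each $a>0$, there are only finitely many $k$ such that $x_k$ enters the filter and $h_k\ge a$.*

*Proof* Otherwise choose such indices with $k_{i+1}\ge k_i+2$ and $x_{k_i}\to\bar x$. By Lemma 4.1(b), (2.1) holds for $y=x_{k_{i+1}}$ and $w=x_{k_i}$. In the limit, $h(\bar x)\le\beta h(\bar x)$ or $\gamma h(\bar x)\le0$. Both contradict $h(\bar x)\ge a$. □

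The next lemma is needed only to show that each iteration is finite.

**Lemma 4.3** *If $\tau=\tau^{k+1}>0$, then Algorithm 3.2 terminates.*

*Proof* We have $h(z+tu)=\ell(z;tu)+o(t)$, uniformly for bounded $z$ and $\|u\|\le2$. Hence, by (A.4), each bounded set has a threshold $\theta\in(0,1]$ such that, for $z$ in that set,

$$\text{(R.2) does not halve any } t\le\min\{\theta,h(z)\}.\tag{4.1}$$

Since $h(z)>0$ until termination, each loop (R.2) is finite.

Suppose that (R.3) produces infinitely many points $z_{j+1}=z_j+t_ju_j$. The stopping test fails at each of them, so $h(z_j)>h(z_{j+1})>\min\{\eta_1\tau,2t_j\}$. Then (A.4) gives

$$h(z_j)-h(z_{j+1})\ge\eta\eta_2\min\{\eta_1\tau,t_j\}.$$

Thus $\sum t_j<\infty$, and $\{z_j\}$ is bounded. For large $j$ we have $2t_j\le\min\{\theta,h(z_{j+1})\}$, so $t_{j+1}=2t_j$ by (4.1). This contradicts $t_j\to0$. □

**Lemma 4.4** *Let $x_*\in X$ be feasible but not a KKT point. There is $\varepsilon>0$ such that, whenever $\|x_k-x_*\|\le\varepsilon$, problem (1.2) is feasible and $q_k(d_k)\le-\varepsilon$.*

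*Proof* With all data evaluated at $x_*$, consider the convex set

$$C=\{(Df^Tv+r,\ Dg\,v,\ \mathbf A+D\mathbf A\,v+S):v\in\mathbb R^n,\ r>0,\ S\succ0\}.$$

If $0\notin C$, some nonzero $(\mu,\lambda,Z)$ has nonnegative inner product with every element of $C$. Varying $r$, $S$ and $v$ gives

$$\mu\ge0,\quad Z\succeq0,\quad \mu Df+Dg^T\lambda+D\mathbf A^*Z=0,\quad\langle Z,\mathbf A\rangle\ge0.$$

The last relation is an equality because $\mathbf A\preceq0$. If $\mu>0$, then $x_*$ is a KKT point. If $\mu=0$, then $Z=0$ by (A.5) and $\lambda=0$ by (A.3). Both are impossible.

So $0\in C$, that is, some $v$ satisfies

$$Df^Tv<0,\qquad Dg\,v=0,\qquad\mathbf A+D\mathbf A\,v\prec0.$$

These relations persist when $v$ is multiplied by a number in $(0,1]$. We may therefore assume that $Df^Tv+\frac M2\|v\|^2<0$. For $x$ near $x_*$ put

$$v(x)=v-Dg(x)^T\big(Dg(x)Dg(x)^T\big)^{-1}\big(g(x)+Dg(x)v\big),$$

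with $v(x)=v$ if $l=0$. Then $g(x)+Dg(x)v(x)=0$ and $v(x_*)=v$. By continuity, there is $\varepsilon>0$ such that $\|x-x_*\|\le\varepsilon$ implies

$$\mathbf A(x)+D\mathbf A(x)v(x)\prec0,\qquad Df(x)^Tv(x)+\tfrac M2\|v(x)\|^2\le-\varepsilon.$$

Hence $v(x_k)$ is feasible for (1.2), and $q_k(d_k)\le q_k(v(x_k))\le-\varepsilon$. □

We come to the main estimate.

**Lemma 4.5** *For each $\varepsilon>0$ there is $c\in(0,1]$, independent of $k$, with the following property. Suppose that*

$$(1.2)\text{ is feasible},\qquad q_k(d_k)\le-\varepsilon,\qquad\|d_k\|\le1/\varepsilon.\tag{4.2}$$

*If the step $t$ is rejected in (S.2), while $x_k+sd_k$ is acceptable to $F_k$ for some $s\in[0,t/2]$, then*

$$t\ge c\max\{h_k,\sigma_k\}.$$

*Proof* Since $h_k$ and $\sigma_k$ are bounded, it suffices to treat small $t$. The meaning of "small" and the constants in $O(\cdot)$ do not depend on $k$ or $s$. Put $y_r=x_k+rd_k$. For $0\le r\le t$, Taylor's formula gives

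$$f(y_r)=f(x_k)+rDf(x_k)^Td_k+O(t^2),\qquad h(y_r)=\ell(x_k;rd_k)+O(t^2).\tag{4.3}$$

By convexity of $q_k$,

$$-tDf(x_k)^Td_k\ge-q_k(td_k)\ge\varepsilon t.$$

So the second inequality of (3.2) holds for small $t$, and it is the filter that rejects $y_t$.

The function $r\mapsto\ell(x_k;rd_k)$ is convex, nonnegative, and zero at $r=1$. Therefore

$$\ell(x_k;td_k)\le\frac{1-t}{1-s}\,\ell(x_k;sd_k)\le\Big(1-\frac t2\Big)\ell(x_k;sd_k).$$

Together with (4.3), these bounds yield

$$h(y_t)\le\Big(1-\frac t2\Big)h(y_s)+O(t^2),\qquad f(y_t)\le f(y_s)-\frac{\varepsilon t}2+O(t^2).\tag{4.4}$$

In particular, $f(y_t)+\gamma h(y_t)\le f(y_s)+\gamma h(y_s)$ for small $t$.

Take $w\in F_k$ for which $y_t$ violates both inequalities in (2.1). Then $y_s$ also violates the second one. Being acceptable, it satisfies the first. Thus

$$h(y_s)<\beta h(w)\le h(y_t).\tag{4.5}$$

By (4.4) and (4.5), $\frac t2h(y_s)\le O(t^2)$, so $h(y_s)=O(t)$. Since $h$ is Lipschitz near $X$, also $h_k=O(t)$ and $h(y_t)=O(t)$. Finally, (4.5) shows that $h(w)>0$, whence $\sigma_k\le h(w)\le h(y_t)/\beta=O(t)$. □

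**Theorem 4.6** *If Assumption 4.1 holds and $h(x_0)>0$, then every iteration of Algorithm 3.1 is finite.*

*Proof* By Lemma 4.1(a), $\tau^k>0$ for all $k$, so each recovery terminates by Lemma 4.3. If $h_k>0$, the line search is finite because $t_k^{\min}>0$. If $h_k=0$ and $d_k\ne0$, then $Df(x_k)^Td_k<q_k(d_k)<0$. Every small $t$ then satisfies (3.2) and $h(x_k+td_k)<\beta\tau^k$, so a step is accepted. □

**Theorem 4.7** *Let Assumptions 4.1 and 4.2 hold. If Algorithm 3.1 stops, it stops at a KKT point. If it generates infinitely many iterates, then the non-discarded iterates have an accumulation point which is a KKT point. When $h(x_0)>0$, one of these two cases occurs.*

*Proof* The last assertion is Theorem 4.6. If $d_k=0$, then $x_k$ is feasible and $q_k(d_k)=0$, so $x_k$ is a KKT point by Lemma 4.4.

Now let the run be infinite, and let $K$ be the set of indices of the non-discarded iterates. It is infinite by (B.2). Suppose that no accumulation point of $\{x_k\}_{k\in K}$ is a KKT point.

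There is $\varepsilon\in(0,1)$ such that (4.2) holds for all $k\in K$ with $k\ge1/\varepsilon$ and $h_k\le\varepsilon$. Otherwise, choose a violating index for each $\varepsilon=1/i$. A subsequence of the corresponding iterates converges to a feasible non-KKT point, and Lemma 4.4 and (B.1) give a contradiction. Fix this $\varepsilon$, and call these indices $k$ *regular*.

If $k$ is regular and the line search succeeds, then either $t_k=1$, or Lemma 4.5 applies with $t=2t_k$ and $s=t_k$. In both cases

$$\Delta q^k\ge\varepsilon t_k\ge\tfrac12c\varepsilon\max\{h_k,\sigma_k\}.\tag{4.6}$$

*The h-type iterations.* At a regular h-type iteration, $\Delta q^k\le\delta h_k^2$ and (4.6) give $h_k\ge c\varepsilon/(2\delta)$. At a large non-regular index in $K$ we have $h_k>\varepsilon$. By Lemma 4.2, there are only finitely many h-type iterations.

*The recovery iterations.* Let $k$ be a large regular index of a recovery iteration. Iteration $k-1$ is not of h-type, so $x_k$ is acceptable to $F_k$ by Lemma 4.1. Since (1.2) is feasible, the line search has failed. By (3.1), its last rejected step satisfies $t<2t_k^{\min}\le\delta h_k^2/\varepsilon$. Lemma 4.5 with $s=0$ gives $t\ge ch_k$, so $h_k>c\varepsilon/\delta$. By Lemma 4.2 again, $x_k$ enters the filter for only finitely many $k$. By (B.2), there are only finitely many recovery iterations.

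*The f-type iterations.* Thus all late iterations are of f-type, and $\sigma_k$ is eventually a constant $\sigma>0$. Using (4.6) if $h_k\le\varepsilon$, and $\Delta q^k>\delta h_k^2$ otherwise, we obtain

$$f(x_k)-f(x_{k+1})\ge\eta\,\Delta q^k\ge\eta\min\{\tfrac12c\varepsilon\sigma,\ \delta\varepsilon^2\}$$

for all large $k$. This is impossible, because $f$ is bounded on $X$. □

**Corollary 4.8** *Let Assumption 4.1 hold and $h(x_0)>0$. Suppose that $M_k\succeq aI$ for a fixed $a>0$, and that $x_k$ always enters the filter in (S.4). Then Algorithm 3.1 stops at a KKT point or has a KKT accumulation point.*

*Proof* Condition (B.2) is immediate. Near a feasible non-KKT point, Lemma 4.4 gives $q_k(d_k)<0$. Hence $\|d_k\|\le2\|Df(x_k)\|/a$, which proves (B.1). □

**Remark 4.9** For the method of [14], (B.2) excludes in particular an endless string of consecutive recoveries, which is the subject of [14, Theorem 4.8]. This part of (B.2) already follows from Assumption 4.1 and $h(x_0)>0$.

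Along such a string, $F_k$ and $M_k$ are constant. Applying (4.1) on $X$ to the first step of each recovery gives $h_k-h_{k+1}\ge\frac12\eta\eta_2\min\{\theta,h_k\}$, so $h_k\to0$. Pass to a convergent subsequence. The proof of Lemma 4.4, with the objective omitted, shows that (1.2) is eventually feasible. By (3.1), the last trial step $t<2t_k^{\min}$ satisfies $-q_k(td_k)\le\delta h_k^2$ and $t^2d_k^TM_kd_k\le h_k$. So $h(x_k+td_k)\to0$, and this step is eventually accepted, a contradiction.

## 5 Examples

We run the method of [14], so (S.4) always discards $x_k$. Each example violates exactly one of the four conditions in the introduction. All four satisfy the assumptions printed in [14], and in each the conclusion of [14, Theorem 4.9] fails.

**Example 5.1** (Condition (B.1) cannot be omitted) This is the classical loss of the angle condition in a line search [9, Section 3.2]. Let $n=2$, $l=0$ and

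$$f(x)=\tfrac12\|x\|^2,\qquad\mathbf A(x)=\|x\|^2-1.$$

The only KKT point is $0$. From $x_0=(2,0)^T$ and $M_0=2I$, the full step to $x_1=(1,0)^T$ is accepted. Let $J$ be the rotation by a right angle, and for $k\ge1$ put

$$w_k=(x_k-kJx_k)/\|x_k\|,\qquad M_k=(I+w_kw_k^T)^{-1}.$$

Then $0\prec M_k\preceq I$. The unconstrained minimizer of $q_k$ is $-2x_k+kJx_k$. It satisfies the linearized constraint, so it equals $d_k$.

If $0<\|x_k\|\le1$, iteration $k$ is of f-type by Lemma 4.1(a) and Theorem 4.6. Hence

$$1>\frac{\|x_{k+1}\|^2}{\|x_k\|^2}=(1-2t_k)^2+k^2t_k^2\ge\frac{k^2}{k^2+4}.$$

By induction this holds for all $k\ge1$. Since $\prod_{k\ge1}k^2/(k^2+4)>0$, the iterates stay away from $0$. No recovery occurs.

**Example 5.2** (Condition (B.2) cannot be omitted) Let $n=1$, $l=0$, $M_k=1$, $x_0=-1$ and

$$f(x)=-x,\qquad\mathbf A(x)=(2x^2-1)\operatorname{diag}\big(1,\tfrac14(1-x^2)\big).$$

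The feasible set is $[-1/\sqrt2,1/\sqrt2]$. In its interior $\mathbf A\prec0$, and at its endpoints $\mathbf A'$ is definite, so (A.5) holds. The only KKT point is $1/\sqrt2$.

At $x=\pm1$ we have $h=1$, and the linearized constraint $\operatorname{diag}(1\pm4d,\mp d/2)\preceq0$ is infeasible. Step (R.1) gives $u=\mp1$ with $\ell(x;u)=\frac12$, so (A.4) holds with $\eta_2=\frac12$. The recovery returns the feasible point $0$ in one step.

At $x=0$ we have $\mathbf A\prec0$ and $\mathbf A'=0$, so $d=1$. The point $1$ is acceptable to the filter $\{-1\}$, because $-1+\gamma<1$. The predicted and actual decreases are $\frac12$ and $1$, so this is an f-type iteration.

The iterates are therefore $-1,0,1,0,1,\dots$, and the filter never changes.

**Example 5.3** (Full rank at filter points is not enough) Let $n=l=1$, $f(x)=x$, $g(x)=x^2$, $\mathbf A=-1$, $M_k=1$, $x_0=-1$ and $\beta>\frac14$. Every iteration is of h-type, with $d_k=-x_k/2$ and $t_k=1$. Thus $x_k=-2^{-k}$, and $Dg(x_k)\ne0$ for all $k$. But the problem has no KKT point.

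**Example 5.4** (A feasible start can stall) In Example 5.2, take instead $x_0=a$ and $M_0=1/(1-a)$, where $a\in(0,1-\gamma)$ is small. Take $M_k=1/a$ afterwards. Then $d_0=1-a$, an f-type iteration leads to $x_1=1$, and the recovery returns $x_2=0$.

Now $d_2=a$ and $t_2^{\min}=0$. Every trial point satisfies $f(ta)\ge f(x_0)$, and $h(x_0)=0$. So the filter rejects every trial point, and the line search never ends.

## 6 Conclusion

Under Assumptions 4.1 and 4.2, the filter method of Zhu and Zhu stops only at KKT points, and each of its infinite runs has a KKT accumulation point. From an infeasible start there is no other outcome. One lower bound on rejected steps controls the h-type, recovery and f-type iterations. The hypotheses differ from the printed ones by four conditions that the original argument already uses, and the statement becomes false if any one of them is dropped.
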